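# Learning from Label Totals: The Degree of the Loss Determines the Price of Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from aggregated labels, examples arrive in random bags of size $k$, and only the sum of the labels in each bag is revealed. Existing guarantees cover losses that are affine in the summed label, for which the required number of bags does not grow with $k$. We determine the dependence on $k$ for general losses. For finite sets of labels and undominated actions, the minimax number of bags is of order $k^{r-1}\big(d+\log(1/\delta)\big)/\varepsilon^2$, where $d$ is the graph dimension of the hypothesis class and $r$ is the polynomial degree of the loss in the label. Classifying counts in $\{0,\dots,m\}$ therefore costs a factor $k^{m-1}$. When the best hypothesis in a finite class has risk $L$, subtracting its predictions shrinks the effective bag size to $1+kL$, and we obtain matching bounds for every $L$. For real labels and large bags, quantile regression requires $k^{\Theta(1/\varepsilon)}$ bags. The lower bounds hold for improper learners, even when the class contains the Bayes predictor.

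*Keywords:* Label Proportions, Aggregated Labels, Minimax Rates, Cumulants, Variance Reduction.

## 1 Introduction

Learning from aggregated labels (Quadrianto et al., 2009; Yu et al., 2014) is a form of weak supervision in which covariates are recorded individually and labels only in groups. We observe $n$ independent *bags*
$$
\big(X_1,\dots,X_k,\;S\big),\qquad S=Y_1+\dots+Y_k,
$$
where the pairs $(X_i,Y_i)$ are i.i.d. The goal is still to predict individual labels. Given a loss $\ell$ and a class $\mathcal H$, we seek a predictor whose risk $R(h)=\mathbb E\,\ell(h(X),Y)$ is within $\varepsilon$ of the best risk in $\mathcal H$. Such data arise, for example, when advertising conversions are reported by group to protect privacy. The basic statistical question is how the required number of bags depends on $k$.

This question has mostly been studied for binary labels, under the name of learning from label proportions. Busa-Fekete et al. (2023) showed that about $k/\varepsilon^2$ bags suffice for any bounded loss. Li et al. (2024) proved rates that improve when the best risk is small, and left the sharp dependence on $k$ open. Busa-Fekete et al. (2025) removed the polynomial dependence on $k$ for the square loss. Applebaum et al. (2025) removed it for general binary losses and for multiclass labels whose full histogram is reported. They also introduced the *total* model, in which labels are counts and only their sum is reported, with the Poisson loss as a motivating example. These results suggest that a bag of any size is worth at least a constant fraction of one labelled example.

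The estimators in these works rely on a common structure. Up to a term that does not involve the prediction, the loss is an affine function of the quantity being summed. This is automatic for binary labels and for histograms. It fails for the zero-one loss on $\{0,1,2\}$, for the absolute and quantile losses, and for the exact-match loss in multi-label classification. Nonparametric estimation from grouped data has been studied for a fixed group size (Linton and Whang, 2002; Meister, 2007), but that work does not give the dependence on $k$. To our knowledge, the following questions are open. *Can every loss be learned from a number of bag totals that does not grow with $k$? If not, which property of the loss determines the price?*

We show that the answer to the first question is no, and that the relevant property is the degree $r$ of the loss as a polynomial in the label. The intuition is as follows. To compare two predictions, the learner must detect a change in the label distribution that preserves all moments of order below $r$. Applied to one label, such a change moves the law of the total by only $k^{-r/2}$. The composition of a random bag fluctuates by $\sqrt k$ examples, so one bag carries a signal of size $k^{(1-r)/2}$. Moments play a similar role in Gaussian functional estimation (Lepski et al., 1999; Cai and Low, 2011) and in multi-reference alignment (Bandeira et al., 2020). In our problem the noise consists of the other labels in the bag, so it is unknown and need not be continuous.

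We prove three results. First, for finite label and action sets, the minimax excess risk is of order $\sqrt{k^{r-1}(d+\log(1/\delta))/n}$, with no additional logarithmic factor. Thus affine losses are the only ones for which aggregation has no price in bags. Second, we determine the minimax rate over finite classes whose best risk is at most $L$. The learner subtracts the predictions of a pilot hypothesis from each total and then estimates a correction from the residual totals. This device is the rectification step of prediction-powered inference (Angelopoulos et al., 2023a), and choosing the predictor to make the residual small is the variance reduction principle of Angelopoulos et al. (2023b) and Gu et al. (2026). Third, for real labels, the sample complexity of quantile regression is not bounded by any polynomial in $k$ and $1/\varepsilon$.

Section 2 develops the general theory. Section 3 applies it to count labels, multi-label classification and quantile regression. Section 4 discusses limitations, and the Appendix contains the proofs.

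## 2 Learning from Totals under a General Loss

### 2.1 The degree of a loss

Let $\mathcal Y\subset\mathbb Z^D$ be a finite label set, $\mathcal A$ a finite action set, and $\ell:\mathcal A\times\mathcal Y\to[0,1]$ a loss. Vector labels let one model describe several kinds of report. For instance, if $\mathcal Y$ consists of the standard basis vectors, then $S$ is the histogram of the bag.

The **degree** of $\ell$ is the smallest integer $r$ such that every difference $\ell(a,\cdot)-\ell(a',\cdot)$ agrees on $\mathcal Y$ with a polynomial of total degree at most $r$. An action is *Bayes* for a label distribution $p$ if it minimizes $\mathbb E_{Y\sim p}\,\ell(a,Y)$.

**Assumption 1.** *The degree satisfies $r\ge1$, and every action is Bayes for some distribution with full support on $\mathcal Y$.*

If $r=0$, the best action does not depend on the data. The second condition excludes dominated actions, which could raise the degree without ever being useful. It is used only for lower bounds.

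The *graph dimension* of a class $\mathcal H$ of maps $\mathcal X\to\mathcal A$ is the VC dimension of the sets $\{(x,a):h(x)=a\}$, $h\in\mathcal H$. It is at most $\log_2|\mathcal H|$, and equals the usual VC dimension when $|\mathcal A|=2$. A learner may be randomized and may output any map $\hat h:\mathcal X\to\mathcal A$. We make the usual measurability assumptions and define
$$
\mathcal E(n,k,d,\delta):=\sup_{\mathcal H}\ \inf_{\text{learner}}\ \sup_{\mathbb P}\ \inf\Big\{\varepsilon:\ \mathbb P\Big(R(\hat h)-\inf_{h\in\mathcal H}R(h)>\varepsilon\Big)\le\delta\Big\}.
$$
The first supremum is over all domains and all classes of graph dimension at most $d$. We define $\mathcal E_L(n,k,M,\delta)$ in the same way, over classes with $|\mathcal H|\le M$ and distributions with $\min_{\mathcal H}R\le L$.

Unless stated otherwise, the constants $c,C,C_0,\dots$ and those implied by $\asymp$ depend only on $(\mathcal Y,\mathcal A,\ell)$. Unnumbered constants may change between appearances.

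### 2.2 Unbiased risk estimation by cumulants

Cumulants add over independent summands. A joint cumulant of bag sums is therefore exactly $k$ times the corresponding cumulant of one example. We use this to recover moments of one example from sums.

Let $(g,Z)$ be a pair of real random variables. Let $(G_b,T_b)$, $b=0,\dots,j$, be independent, each distributed as the sum of $k$ i.i.d. copies of $(g,Z)$. For a nonempty set $B=\{b_1<\dots<b_q\}\subseteq\{0,\dots,j\}$, put $\omega=e^{2\pi\mathrm i/q}$ and
$$
G_B=\sum_{s=1}^q\omega^sG_{b_s},\qquad T_B=\sum_{s=1}^q\omega^sT_{b_s},\qquad
W_B=\frac1{qk}\begin{cases}\operatorname{Re}\big(G_BT_B^{\,q-1}\big),&0\in B,\\ \operatorname{Re}\big(T_B^{\,q}\big),&0\notin B.\end{cases}
$$
The use of roots of unity to isolate a cumulant is due to Good (1975). Define
$$
\hat m_j:=\sum_{\pi}\prod_{B\in\pi}W_B,
$$
where $\pi$ ranges over the partitions of $\{0,\dots,j\}$.

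**Lemma 1.** *Suppose $|g|\le1$, $|Z|\le1$, $\mathbb P(g\ne0)\le\rho\le1$ and $\mathbb P(Z\neq0)\le\lambda\le1$. There is an absolute constant $C$ such that, for all $j\ge0$ and $k\geq 1$,*
$$
\mathbb E\,\hat m_j=\mathbb E[gZ^j]\qquad\text{and}\qquad \operatorname{Var}(\hat m_j)\le (j+2)^{C(j+1)}\,\frac{\rho\,(1+k\lambda)^j}{k}.
$$

Powers of linear forms span the polynomials of degree at most $r$. Fix a finite spanning family $z\mapsto\langle\theta_s,z\rangle^{j_s}$ with $j_s\le r$, scaled so that $|\langle\theta_s,y-y'\rangle|\le1$ for $y,y'\in\mathcal Y$. Expanding each loss difference around a label $y'$ gives
$$
\ell(a,y)-\ell(a',y)=\sum_s c_s(a,a',y')\,\langle\theta_s,y-y'\rangle^{j_s},\qquad c_s(a,a,y')=0. \tag{1}
$$

Now take two hypotheses $h,h'$ and any *pilot predictor* $f:\mathcal X\to\mathcal Y$. Set
$$
g_s=c_s\big(h(X),h'(X),f(X)\big),\qquad Z_s=\langle\theta_s,Y-f(X)\rangle .
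$$
The bag sum of $g_s$ can be computed from the covariates. The bag sum of $Z_s$ is $\langle\theta_s,S-\sum_if(X_i)\rangle$, which is also observed. Let $\hat\Delta(h,h';f)$ be the sum over $s$ of the estimators $\hat m_{j_s}$ for the pairs $(g_s,Z_s)$. It is a function of $r+1$ bags. Its term of degree zero treats $f(X)$ as the true label, and the other terms remove the resulting bias.

**Lemma 2.** *Let $\rho=\mathbb P(h(X)\ne h'(X))$ and $\lambda=\mathbb P(f(X)\ne Y)$. Then*
$$
\mathbb E\,\hat\Delta(h,h';f)=R(h)-R(h')\qquad\text{and}\qquad \operatorname{Var}\big(\hat\Delta(h,h';f)\big)\le C\,\frac{\rho\,(1+k\lambda)^r}{k}.
$$

### 2.3 Minimax rates

With a constant pilot, the variance in Lemma 2 is $O(\rho k^{r-1})$. The next lemma is the reason that this order cannot be improved. We write $*$ for convolution.

**Lemma 3.** *Let $p$ be a distribution with full support on $\mathcal Y$, and let $r\geq1$. Let $u:\mathcal Y\to\mathbb R$ satisfy $\sum_yu(y)P(y)=0$ for every polynomial $P$ of degree less than $r$. There is a constant $C=C(p,u,r)$ such that, for every $N\ge1$,*
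$$
\sum_{s:\ p^{*N}(s)>0}\frac{\big(u*p^{*(N-1)}\big)(s)^2}{p^{*N}(s)}\le\frac{C}{N^{r}}.
$$

For $r=1$, this follows from the maximal correlation bound of Dembo et al. (2001). For binomial $p$, it follows from classical properties of orthogonal polynomials (see Diaconis et al., 2008). We need it for a distribution $p$ dictated by the loss, on an arbitrary finite subset of the lattice. The proof is algebraic and avoids normal approximation.

**Theorem 1 (general loss).** *Suppose Assumption 1 holds. For all $n,k,d\ge1$ and $0<\delta\le1/8$,*
$$
\mathcal E(n,k,d,\delta)\asymp\min\Bigg\{1,\ \sqrt{\frac{k^{\,r-1}\big(d+\log(1/\delta)\big)}{n}}\Bigg\}.
$$
*The upper bound is attained by a learner with output in $\mathcal H$. The lower bound holds for a class of at most $2^d$ hypotheses that contains the Bayes predictor.*

Equivalently, for $\varepsilon$ below a constant, the optimal number of bags is of order $k^{r-1}(d+\log(1/\delta))/\varepsilon^2$.

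A good pilot replaces $k$ by $1+k\lambda$ in the numerator of the variance bound. Finding such a pilot costs no power of $k$, because the squared error $Q(h)=\mathbb E\|Y-h(X)\|^2$ can be estimated coordinatewise by Lemma 1 with $g=Z$ and $j=1$.

Algorithm 1 combines these two steps when $\mathcal A=\mathcal Y$. As in Applebaum et al. (2025), independent copies of each estimator are combined by median-of-means. The constants $C_1,C_2$ are specified in the proof.

> **Algorithm 1: Learning from residual totals**
>
> **Input:** $n$ bags, a class $\mathcal H$ with $|\mathcal H|\le M$, and a confidence level $\delta$. Put $\tau=\log(M/\delta)/(nk)$.
>
> 1. From the first half of the bags, compute a median-of-means estimate $\hat Q(h)$ of $Q(h)$ for each $h\in\mathcal H$. Put $\tilde Q(h)=\hat Q(h)+2C_1\tau$.
> 2. Choose the pilot $f\in\arg\min_{\mathcal H}\tilde Q$.
> 3. Keep the candidates $\mathcal H'=\{f\}\cup\{h\in\mathcal H:\tilde Q(h)\le C_2\tilde Q(f)\}$.
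> 4. From the second half, compute the median-of-means of $\hat\Delta(h,f;f)$ for each $h\in\mathcal H'$.
>
> **Output:** a candidate with the smallest estimate in Step 4.

**Theorem 2 (small optimal risk).** *Suppose $\mathcal A=\mathcal Y$, $|\mathcal Y|\ge2$, and $\ell(a,y)=0$ if and only if $a=y$. Let $M\ge2$, $0<\delta\le1/8$, and $n\ge C_0\log(M/\delta)$ for a large constant $C_0$. For all $k\ge1$ and $L\in[0,1]$,*
$$
\mathcal E_L(n,k,M,\delta)\asymp\min\Bigg\{L,\ \sqrt{\frac{L\,(1+kL)^{r}\log(M/\delta)}{nk}}\Bigg\}+\frac{\log(M/\delta)}{nk}.
$$
*Algorithm 1 attains the upper bound without knowing $L$.*

**Remark 1.** If $kL\le1$, this is the rate of supervised learning from all $nk$ labels, whatever the degree. If $kL\ge1$, then $O(\log(M/\delta))$ bags give risk $O(L)$. Reducing the excess risk to a small constant fraction of $L$, however, takes order $(kL)^{r-1}\log(M/\delta)$ bags. For $r\ge2$, improving the risk by a constant factor can therefore require polynomially more data.

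## 3 Applications

### 3.1 Count labels

Let $\mathcal Y=\mathcal A=\{0,\dots,m\}$, as in the total model of Applebaum et al. (2025). We rescale losses to $[0,1]$, which does not affect the degree.

Every function $F$ on $\mathcal Y$ has degree at most $m$, with equality exactly when $\sum_y(-1)^y\binom myF(y)\ne0$. For $F(y)=\mathbf 1\{y=0\}-\mathbf 1\{y=1\}$, this sum is $m+1$. For $F(y)=|1-y|-|y|$, it is $2$. Hence the zero-one and absolute losses both have degree $m$, and each requires
$$
n\asymp k^{m-1}\,\frac{d+\log(1/\delta)}{\varepsilon^2}
$$
bags. The square loss has degree one. Already with three classes, a bag is worth only about $1/k$ of one labelled example for classification.

Theorem 1 also gives the value of a richer report. Suppose each bag reports the first $s$ power sums of its labels. This amounts to replacing $y$ by $(y,y^2,\dots,y^s)$. Polynomials of degree at most $j$ in this vector are exactly the polynomials of degree at most $js$ in $y$. The factor $k^{m-1}$ therefore becomes $k^{\lceil m/s\rceil-1}$.

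### 3.2 Multi-label classification

Let $\mathcal Y=\mathcal A=\{0,1\}^D$, so that a bag reports how often each of $D$ tags occurs. The Hamming loss has degree one. The exact-match loss $\mathbf 1\{a\ne y\}$ has degree $D$, because the coefficient of $y_1\cdots y_D$ in $\mathbf 1\{y=a\}$ is $(-1)^{D-\|a\|_1}$, which depends on $a$. Its price is thus $k^{D-1}$.

If all contingency tables of order at most $s$ are reported, the label becomes the vector of monomials of degree at most $s$. The price then falls to $k^{\lceil D/s\rceil-1}$. Theorem 2 applies to every loss in Sections 3.1 and 3.2.

### 3.3 Quantile regression

Now let labels and actions lie in $[0,1]$. Fix a level $\alpha\in(0,1)$ and consider the check loss
$$
\ell(a,y)=\max\{\alpha(y-a),\ (1-\alpha)(a-y)\}.
$$
Its differences are not polynomials. The exponent of $k$ is instead governed by the degree needed to approximate them within $\varepsilon$. Let $n_*(k,M,\varepsilon,\delta)$ be the least number of bags that suffices for excess risk at most $\varepsilon$ with probability $1-\delta$, for every class of size at most $M$ and every distribution.

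**Theorem 3 (quantile regression).** *There are constants $c,C,\varepsilon_0>0$, depending only on $\alpha$, such that for all $\varepsilon\le\varepsilon_0$, $k\ge\varepsilon^{-2}$, $M\ge2$ and $0<\delta\le1/8$,*
$$
k^{c/\varepsilon}\log(M/\delta)\ \le\ n_*(k,M,\varepsilon,\delta)\ \le\ k^{C/\varepsilon}\log(M/\delta).
$$

In particular, median regression from totals has no sample complexity polynomial in $k$ and $1/\varepsilon$, even for two hypotheses. By contrast, Lemma 1 with $j\le 1$ shows that least squares regression on the same data needs only $O(\log(M/\delta)/\varepsilon^2)$ bags.

## 4 Discussions

The price of observing label totals is a power of the bag size, and the exponent is one less than the degree of the loss. It can be reduced by reporting more statistics, which lowers the degree, or by using an accurate predictor, which lowers the effective bag size.

Our results have several limits. The constants in Theorems 1 and 2 depend on the label set and the loss, and we have not optimized this dependence. The rates are worst-case over classes, so particular classes can be easier. Theorem 3 determines the exponent only up to a constant factor, and only for $k\ge\varepsilon^{-2}$. Finally, the learners enumerate the class or a net of it, and we make no claim of computational efficiency.

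## A Proof of Lemmas and Theorems

We use median-of-means in the following form. Take $N\ge9\zeta$ i.i.d. copies of a variable with variance at most $\sigma^2$, where $\zeta\ge1$. Form $\lceil8\zeta\rceil$ equal blocks, discarding any remainder. By the Chebyshev and Hoeffding inequalities, with probability at least $1-e^{-\zeta}$,
$$
\big|\text{median of the block means}-\text{expectation}\big|\le9\sigma\sqrt{\zeta/N}. \tag{2}
$$
Independent copies of our estimators are obtained from disjoint groups of bags.

### A.1 Proof of Lemma 1

*Step 1: expectation.* Let $0\in B$ and $|B|=q$. Joint cumulants are multilinear and additive over independent summands. Hence any joint cumulant of order $i$ of $(G_B,T_B)$ equals $k\sum_{s=1}^q\omega^{si}$ times the corresponding cumulant of $(g,Z)$. This factor is $0$ for $1\le i<q$ and $qk$ for $i=q$.

The moment–cumulant formula states that
$$
\mathbb E\prod_bV_b=\sum_\pi\prod_{B\in\pi}\kappa(V_b:b\in B).
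$$
When it is applied to $\mathbb E[G_BT_B^{q-1}]$, only the partition with one block contributes. Thus $\mathbb EW_B=\kappa(g,Z,\dots,Z)$, with $q-1$ copies of $Z$. Taking $g=Z$ shows that $\mathbb EW_B$ is the $q$-th cumulant of $Z$ when $0\notin B$.

Different blocks of a partition use different pairs $(G_b,T_b)$, so their variables $W_B$ are independent. A second application of the moment–cumulant formula gives $\mathbb E\hat m_j=\mathbb E[gZ^j]$.

*Step 2: one block.* Put $\Lambda=1+k\lambda$ and $K_q=(2q)^{5q}$. We claim that, for $0\in B$ and $|B|=q$,
$$
\operatorname{Var}(W_B)\le K_q\,\rho\Lambda^{q-1}/k\qquad\text{and}\qquad \mathbb EW_B^2\le K_q\,\rho\Lambda^{q-1}. \tag{3}
$$
For $q=1$, the variable $W_B$ is an average of $k$ copies of $g$, and (3) is immediate.

Let $q\ge2$. Write $G_B=\sum_{l=1}^k\tilde g_l$ and $T_B=\sum_{l=1}^k\tilde z_l$, where $(\tilde g_l,\tilde z_l)$ combines the $l$-th summands of the $q$ sums with weights $\omega^s$. These pairs are i.i.d., and they are centred because $\sum_s\omega^s=0$. Both coordinates have modulus at most $q$. Moreover, $\mathbb P(\tilde g_l\ne0)\le q\rho$ and $\mathbb P(\tilde z_l\ne0)\le q\lambda$.

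Expand $|G_B|^2|T_B|^{2(q-1)}$ as a product of $2q$ sums, with $G_B$ first. Group the terms by the partition of the $2q$ positions into cells that share an index $l$. The expectation of a term factorizes over cells and vanishes if any cell is a singleton. Each remaining partition has at most $q$ cells.

Summing over its index, the cell containing the first position contributes at most $q^{\text{size}}\cdot kq\rho$ in absolute value. Every other cell contains a factor $\tilde z_l$ or its conjugate, and so contributes at most $q^{\text{size}}\cdot kq\lambda$. There are at most $(2q)^{2q}$ partitions. Therefore
$$
\mathbb E\,|G_B|^2|T_B|^{2(q-1)}\le(2q)^{2q}q^{2q}(kq\rho)(1+kq\lambda)^{q-1}\le K_q\,k\rho\Lambda^{q-1}.
$$
Dividing by $k^2$ proves (3). Taking $g=Z$ shows that (3) holds for $0\notin B$ with $\rho$ replaced by $1$.

*Step 3: products.* For a fixed partition $\pi$, independence and the Efron–Stein inequality give
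$$
\operatorname{Var}\Big(\prod_{B\in\pi}W_B\Big)\le\sum_{B\in\pi}\operatorname{Var}(W_B)\prod_{B'\ne B}\mathbb EW_{B'}^2\le(j+1)(2j+2)^{5(j+1)}\frac{\rho\Lambda^j}{k}.
$$
There are at most $(j+1)^{j+1}$ partitions. The triangle inequality for standard deviations completes the proof. ∎

### A.2 Proof of Lemma 2

By (1), $R(h)-R(h')=\sum_s\mathbb E[g_sZ_s^{j_s}]$. Each $g_s$ is bounded by a constant and vanishes when $h(X)=h'(X)$. Each $Z_s$ is bounded by $1$ and vanishes when $f(X)=Y$.

The estimator $\hat m_j$ is linear in $g$, so Lemma 1 applies after rescaling $g_s$. The claim follows because the number of terms is constant and $j_s\le r$. ∎

### A.3 Proof of Lemma 3

Identify a finitely supported signed measure $\nu$ on $\mathbb Z^D$ with the Laurent polynomial $\nu(z)=\sum_s\nu(s)z^s$. Convolution then becomes multiplication. Define the rational functions
$$
v_y=\frac{z^y}{p(z)}-1,\qquad y\in\mathcal Y.
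$$
Let $\mathcal R$ be the real algebra generated by $1$ and the $v_y$, and let $I$ be its ideal generated by the $v_y$. Then $I^r$ is the linear span of the monomials of degree at least $r$ in the $v_y$.

*Step 1: $u(z)/p(z)$ belongs to $I^r$.* We work in the commutative algebra $\mathcal R/I^r$, where any product of $r$ elements of $I/I^r$ is zero. The series for $\exp$ and $\log$ therefore terminate. They are mutually inverse isomorphisms between the additive group $I/I^r$ and the multiplicative group $1+I/I^r$. Put $\varphi(y)=\log(1+v_y)\in I/I^r$.

Suppose integers $n_y$ satisfy $\sum_yn_y=0$ and $\sum_yn_y\,y=0$. Then
$$
\prod_{n_y>0}(1+v_y)^{n_y}=\prod_{n_y<0}(1+v_y)^{-n_y}\quad\text{in }\mathcal R,
$$
because both sides are the same monomial in $z$ divided by the same power of $p(z)$. Taking logarithms in the quotient gives $\sum_yn_y\varphi(y)=0$.

Since $\mathcal Y\subset\mathbb Z^D$, the real solutions of the two constraints are spanned by the integer solutions. Thus $\varphi$ satisfies every affine dependence among the points of $\mathcal Y$. It is therefore the restriction of an affine map $\mathbb R^D\to I/I^r$. Consequently,
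$$
1+v_y=\sum_{j<r}\frac{\varphi(y)^j}{j!}\quad\text{in }\mathcal R/I^r
$$
is a polynomial in $y$ of degree less than $r$, with coefficients in $\mathcal R/I^r$. The hypothesis on $u$ now shows that $u(z)/p(z)=\sum_yu(y)(1+v_y)$ vanishes in the quotient, as claimed.

For example, take $\mathcal Y=\{0,1,2\}$ and $u=(1,-2,1)$. The relation $(1+v_0)(1+v_2)=(1+v_1)^2$ gives $u(z)/p(z)=v_1^2-v_0v_2$.

*Step 2: bounding each monomial.* By Step 1, $u(z)/p(z)$ is a fixed finite linear combination of monomials $v_{y_1}\cdots v_{y_i}$ with $r\le i\le i_0$, for some $i_0$. Let $N\ge i_0$ and multiply by $p(z)^N$. This expresses $u*p^{*(N-1)}$ as the same linear combination of the measures
$$
\nu=(\delta_{y_1}-p)*\dots*(\delta_{y_i}-p)*p^{*(N-i)},
$$
where $\delta_y$ is the point mass at $y$.

Let $Y_1,\dots,Y_N$ be i.i.d. from $p$, with sum $S$. Put $e_y(Y)=\mathbf 1\{Y=y\}/p(y)-1$. The density of $\nu$ with respect to $p^{*N}$ is
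$$
\mathbb E\Big[\prod_{a=1}^ie_{y_a}(Y_a)\,\Big|\,S\Big]=\mathbb E\Bigg[\binom Ni^{-1}\sum_{l_1<\dots<l_i}\ \prod_{a=1}^ie_{y_a}(Y_{l_a})\,\Bigg|\,S\Bigg],
$$
where the equality follows from exchangeability. The products in the last sum are orthogonal, since each $e_y(Y)$ is centred. Each has second moment at most $p_{\min}^{-i}$, where $p_{\min}=\min_yp(y)$. Jensen's inequality gives
$$
\sum_s\frac{\nu(s)^2}{p^{*N}(s)}\le p_{\min}^{-i}\binom Ni^{-1}\le CN^{-r}.
$$
The triangle inequality in $L_2(p^{*N})$ proves the lemma for $N\ge i_0$.

For $N<i_0$, the density of $u*p^{*(N-1)}$ is $\mathbb E[u(Y_1)/p(Y_1)\mid S]$. The sum in the lemma is then at most $\sum_yu(y)^2/p(y)$, and we enlarge $C$. ∎

### A.4 A common lower bound construction

Write $\mathsf H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for the squared Hellinger distance. The following lemma applies both in the finite setting and in that of Section 3.3.

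**Lemma 4.** *Let $\mu_+,\mu_-,p$ be label distributions. Let $\operatorname{reg}_\pm(a)$ be the expected loss of $a$ under $\mu_\pm$ minus that of a Bayes action. Suppose $\operatorname{reg}_+(a)+\operatorname{reg}_-(a)\ge\Gamma$ for every action $a$. Let $w\in(0,1/2]$, and put*
$$
\eta(b)=\mathsf H^2\big(\mu_+*p^{*b},\ \mu_-*p^{*b}\big),\qquad V\sim\operatorname{Bin}(k-1,w).
$$
*Let $d\ge1$ and $0<\delta\le1/8$, and suppose that some $\beta$ satisfies*
$$
kw\,\mathbb E\,\eta(V)\le\beta\le1\qquad\text{and}\qquad n\beta\le\frac{d+\log(1/\delta)}{32}.
$$
*Then there are a class of at most $2^d$ hypotheses and a family of distributions such that every learner, under some member of the family, has excess risk at least $w\Gamma/8$ with probability greater than $\delta$. Under every member, the class contains a Bayes predictor. The conditional label law is one of $\mu_+,\mu_-,p$ on a set of probability $2w$, and is a point mass elsewhere.*

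*Proof.* *Step 1: construction.* Take $\mathcal X=\{\circ,\bullet\}\cup(\{1,\dots,d\}\times\{+,-\})$. For $\sigma\in\{+,-\}^d$, define a distribution as follows.

- The point $\circ$ has mass $1-2w$ and a fixed label.
- The point $\bullet$ has mass $w$ and label law $p$.
- Each point $(j,s)$ has mass $w/(2d)$ and label law $\mu_{s\sigma_j}$.

The class consists of one Bayes predictor for each $\sigma$. Pairing the points keeps the marginal label law independent of $\sigma$, as in the balanced two-hypothesis example of Busa-Fekete et al. (2025).

For an output $\hat h$, define
$$
c_j(s)=\operatorname{reg}_s\big(\hat h(j,+)\big)+\operatorname{reg}_{-s}\big(\hat h(j,-)\big).
$$
Then $c_j(+)+c_j(-)\ge2\Gamma$. Let $\hat\sigma_j$ minimize $c_j$. If $\hat\sigma_j\ne\sigma_j$, then $c_j(\sigma_j)\ge\Gamma$. The excess risk is therefore at least
$$
\frac{w\Gamma}{2}\cdot\frac{\#\{j:\hat\sigma_j\ne\sigma_j\}}{d}. \tag{4}
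$$

*Step 2: information in one bag.* Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. The covariates have the same law under both. Condition on them, and let $N_+,N_-,N_\bullet$ count the occurrences of $(j,+),(j,-),\bullet$. Put $m=|N_+-N_-|$.

Under either distribution, pair $j$ contributes at least $\min(N_+,N_-)$ draws from each of $\mu_+$ and $\mu_-$. Hence the two conditional laws of the total are
$$
\nu*\mu_+^{*m}*p^{*N_\bullet}\qquad\text{and}\qquad\nu*\mu_-^{*m}*p^{*N_\bullet},
$$
in some order, for a common probability measure $\nu$. Replace the $m$ factors one at a time. Convolution does not increase $\mathsf H$, so the triangle inequality bounds their squared distance by $m^2\eta(N_\bullet)$.

Given which positions fall in pair $j$ and which fall on $\bullet$, the signs within the pair are independent and fair. The squared Hellinger distance between the two laws of one bag is thus at most
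$$
\mathbb E\big[m^2\eta(N_\bullet)\big]=\mathbb E\big[(N_++N_-)\eta(N_\bullet)\big]=\frac{kw}{d}\,\mathbb E\,\eta(V)\le\frac\beta d .
$$

*Step 3: testing.* Suppose first that $d\ge\log(1/\delta)$. The total variation distance between the laws of $n$ bags under neighbouring $\sigma$ is at most $\sqrt{n\beta/d}\le1/4$. For uniformly random $\sigma$, each $\hat\sigma_j$ is therefore wrong with probability at least $3/8$. It follows that at least a quarter of the coordinates are wrong with probability at least $1/6>\delta$. Now apply (4).

If $d<\log(1/\delta)$, use the construction with a single pair. The Hellinger affinity of the two laws of $n$ bags is at least
$$
(1-\beta/2)^n\ge e^{-n\beta}\ge\delta^{1/16}.
$$
The two error probabilities of any test sum to at least half the squared affinity. One of them is therefore at least $\delta^{1/8}/4>\delta$, and (4) again gives the claim. ∎

### A.5 Proof of Theorem 1

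Put $t=d+\log(1/\delta)$.

*Step 1: nets from the covariates.* For the upper bound, we may assume that $n/t$ exceeds a large constant, since the excess risk is at most $1$. We chain robust estimates of increments, a device also used by Bartl and Mendelson (2025).

Let $\rho(h,h')=\mathbb P(h(X)\ne h'(X))$. Let $\hat\rho$ be its empirical version, computed from one covariate in each of the first $m=\lfloor n/2\rfloor$ bags. Put $J=\lceil\frac12\log_2(n/t)\rceil$. For $0\le j\le J$, let $\mathcal H_j$ be a maximal subset of $\mathcal H$ whose pairwise $\hat\rho$-distances exceed $2^{-j}$. Then $\mathcal H_0=\{h_0\}$ is a singleton, and every hypothesis is within $2^{-j}$ of $\mathcal H_j$. For $j\ge1$, assign each $h\in\mathcal H_j$ a parent in $\mathcal H_{j-1}$ within distance $2^{1-j}$.

By Haussler (1995), an $\eta$-separated family of sets with VC dimension at most $d$ has at most $e(d+1)(2e/\eta)^d$ members, under any probability measure. Apply this to the graphs, under the product of the empirical measure and the uniform measure on $\mathcal A$. The distance between two graphs is $2\hat\rho/|\mathcal A|$. Hence $\log|\mathcal H_j|\le Cdj$ for $j\ge1$.

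Next, consider any set class with growth function $\Pi$. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) implies that, with probability at least $1-\delta/2$, every set $E$ in the class satisfies
$$
\mathbb P(E)\le2\mathbb P_m(E)+\frac{4\log\big(8\,\Pi(2m)/\delta\big)}{m}.
$$
For the sets $\{h\ne h'\}$, Sauer's lemma gives $\Pi(2m)\le(2em|\mathcal A|/d)^{2d}$. Thus, on this event,
$$
\rho\le2\hat\rho+\frac{Ct\log(n/t)}{n}\le2\hat\rho+2^{-J}\qquad\text{on }\mathcal H\times\mathcal H. \tag{5}
$$

*Step 2: upper bound.* Condition on the first $m$ bags and suppose (5) holds. Use the remaining bags, with a constant pilot, to estimate the risk difference between each $h\in\mathcal H_j$ and its parent. By (5) and Lemma 2, the variance of one copy of the estimator is at most $C2^{-j}k^{r-1}$.

Apply (2) with $\zeta_j=\log(2^{j+1}|\mathcal H_j|/\delta)\le Ctj$. There are enough copies because $tJ/n$ is small. With probability at least $1-\delta/2$, all these estimates satisfy (2). Adding them along the chain of parents estimates $R(h)-R(h_0)$, for every $h\in\mathcal H_J$, with error at most
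$$
C\sum_{j\ge1}\sqrt{\frac{2^{-j}k^{r-1}tj}{n}}\le C\sqrt{\frac{k^{r-1}t}{n}}.
$$
Output the member of $\mathcal H_J$ with the smallest estimate. By (5), every $h\in\mathcal H$ has a neighbour in $\mathcal H_J$ whose risk differs by at most $3\cdot2^{-J}\le3\sqrt{t/n}$. This proves the upper bound.

*Step 3: a hard pair of label distributions.* Choose two actions whose loss difference has degree exactly $r$. By Assumption 1, they are Bayes for distributions $p_0$ and $p_1$ with full support.

On the segment from $p_0$ to $p_1$, each action is Bayes on a closed, possibly empty, interval. These finitely many intervals cover the segment. By connectedness, the two chosen actions are joined by a chain in which consecutive actions are Bayes at a common point. The loss differences along this chain telescope, so one of them has degree $r$. We thus obtain a full-support distribution $p$ and two Bayes actions for $p$ whose loss difference $F$ has degree $r$.

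Let $u$ be the component of $F$ orthogonal, in $\mathbb R^{\mathcal Y}$, to the polynomials of degree less than $r$. Then $\sum_yu(y)=0$ and $\langle F,u\rangle>0$. Among the Bayes actions for $p$, let $a_+$ minimize and $a_-$ maximize $\langle\ell(a,\cdot),u\rangle$. Then
$$
c_0:=\langle\ell(a_-,\cdot)-\ell(a_+,\cdot),u\rangle>0 .
$$
Since $\mathcal A$ is finite, there is $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, the vectors $\mu_\pm=p\pm\gamma u$ are distributions with Bayes actions $a_\pm$. For every action $a$,
$$
\operatorname{reg}_+(a)+\operatorname{reg}_-(a)=2\langle\ell(a,\cdot),p\rangle-\langle\ell(a_+,\cdot),\mu_+\rangle-\langle\ell(a_-,\cdot),\mu_-\rangle\ge c_0\gamma .
$$

*Step 4: lower bound.* The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ and Lemma 3 give
$$
\eta(b)\le C\gamma^2(1+b)^{-r}.
$$
For $V\sim\operatorname{Bin}(k-1,w)$, direct summation gives $\mathbb E[1/((V+1)\cdots(V+r))]\le(kw)^{-r}$. Hence
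$$
\mathbb E(1+V)^{-r}\le\min\{1,\ r!\,(kw)^{-r}\}\le C(1+kw)^{-r}.
$$
In Lemma 4 we may therefore take $\Gamma=c_0\gamma$ and $\beta=C\gamma^2kw/(1+kw)^r$. Since $r\ge1$, we have $\beta\le1$ after decreasing $\gamma_0$.

Choose $\gamma=\min\{\gamma_0,\ c\sqrt{t(1+kw)^r/(nkw)}\}$, with $c$ small enough that $n\beta\le t/32$. For every $w\in(0,1/2]$, Lemma 4 then gives the lower bound
$$
c\,\min\Bigg\{w,\ \sqrt{\frac{w(1+kw)^r\,t}{nk}}\Bigg\} \tag{6}
$$
on the excess risk. Taking $w=1/2$ completes the proof. ∎

### A.6 Proof of Theorem 2

Put $t=\log(M/\delta)$, so that $\tau=t/(nk)$, and let $e(h)=\mathbb P(h(X)\ne Y)$. The label set is finite, and the loss vanishes exactly on the diagonal. There is therefore a constant $K\ge1$ such that any two of $e(h),Q(h),R(h)$ are within a factor $K$ of each other. Let $h_*$ minimize $R$ over $\mathcal H$, and put $R_*=R(h_*)$. Both stages use (2) with $\zeta=\log(2M/\delta)$.

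*Step 1: the pilot.* Apply Lemma 1 with $j=1$, taking $g=Z$ to be each rescaled coordinate of $Y-h(X)$ in turn. This gives an unbiased estimator of $Q(h)$ from two bags, with variance at most
$$
C\,\frac{e(h)\big(1+ke(h)\big)}{k}\le C\Big(Q(h)^2+\frac{Q(h)}k\Big).
$$
If $C_0$ is large, then with probability at least $1-\delta/2$, every $h\in\mathcal H$ satisfies
$$
|\hat Q(h)-Q(h)|\le CQ(h)\sqrt{t/n}+C\sqrt{Q(h)\tau}\le\tfrac12Q(h)+C_1\tau .
$$
This defines $C_1$. On this event,
$$
\tfrac12Q(h)+C_1\tau\le\tilde Q(h)\le3\big(\tfrac12Q(h)+C_1\tau\big). \tag{7}
$$

Set $C_2=3K^2$. We have $Q(h_*)\le KR(h_*)\le KR(f)\le K^2Q(f)$, so (7) implies $h_*\in\mathcal H'$. Moreover, every $h\in\mathcal H'$ satisfies $\tilde Q(h)\le C_2\tilde Q(h_*)$. Another use of (7) gives
$$
\max\{e(h),R(h)\}\le C(R_*+\tau)\qquad\text{for all }h\in\mathcal H'. \tag{8}
$$

*Step 2: upper bound.* Condition on the first half of the bags and suppose (7) holds. For $h\in\mathcal H'$, both $\rho\le e(h)+e(f)$ and $\lambda=e(f)$ are at most $C(R_*+\tau)$. Since $k\tau\le1$, Lemma 2 gives
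$$
\operatorname{Var}\big(\hat\Delta(h,f;f)\big)\le C\,\frac{(R_*+\tau)(1+kR_*)^r}{k}.
$$
Combine (2), a union bound over $\mathcal H'$, and (8). With overall probability at least $1-\delta$,
$$
R(\hat h)-R_*\le C\min\Big\{R_*+\tau,\ \sqrt{(R_*+\tau)(1+kR_*)^r\,\tau}\Big\}.
$$
If $R_*\le\tau$, the right side is at most $C\tau$. Otherwise it is at most $C\min\{R_*,\sqrt{R_*(1+kR_*)^r\tau}\}$. This expression increases with $R_*$, which proves the upper bound for $R_*\le L$.

*Step 3: lower bound.* Assumption 1 holds, because the loss differences are nonconstant and each action $a$ is Bayes for all distributions close to $\delta_a$. Take $d=\lfloor\log_2M\rfloor$ and $t'=d+\log(1/\delta)$, so that $t/2\le t'\le2t$.

For $L>0$, use the construction behind (6) with $w=L/2$. The label is deterministic outside a set of probability $L$, so the best risk is at most $L$. This gives the lower bound $c\min\{L,\sqrt{L(1+kL)^r\tau}\}$.

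For the remaining term, apply Lemma 4 with $p$ a point mass and $\mu_\pm$ point masses at two different labels. The best risk is then zero, and we can take $\Gamma=\min_{a\ne y}\ell(a,y)$. Since $\eta\le2$, the choices $w=t'/(64nk)$ and $\beta=2kw$ satisfy the hypotheses. The resulting lower bound is $c\tau$. The larger of the two bounds is at least half their sum. ∎

### A.7 Proof of Theorem 3

We use two classical facts about polynomials on $[0,1]$ (DeVore and Lorentz, 1993). By Jackson's theorem, every $1$-Lipschitz function is uniformly within $C/r$ of a polynomial of degree at most $r$. By Bernstein's inequality, a polynomial $P$ of degree at most $j$ satisfies $|P'(y)|\le j\|P\|_\infty/\sqrt{y(1-y)}$. Throughout the proof, $\varepsilon_0$ is sufficiently small.

*Step 1: upper bound.* The loss is $1$-Lipschitz in each argument. Round $a$ to a fine grid and apply Jackson's theorem. This gives finitely many polynomials $P_a$, of degree at most $r=\lceil C/\varepsilon\rceil$, with
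$$
\|P_a-\ell(a,\cdot)\|_\infty\le\varepsilon/4\qquad\text{for all }a\in[0,1].
$$
Lagrange interpolation at $0,1/r,\dots,1$ bounds their coefficients by $2(r+1)(2r)^r$.

Apply Lemma 1 to each monomial, with $Z=Y$ and $\rho=\lambda=1$. We obtain an unbiased estimator of $\mathbb EP_{h(X)}(Y)$ from $r+1$ bags. Its variance is at most $(r+2)^{Cr}(1+k)^r\le k^{C/\varepsilon}$. By (2), $k^{C/\varepsilon}\log(M/\delta)$ bags suffice to estimate all these expectations within $\varepsilon/4$, with probability at least $1-\delta$. The hypothesis with the smallest estimate then has excess risk at most $\varepsilon$.

*Step 2: matching moments.* Put
$$
\bar\alpha=\min(\alpha,1-\alpha),\qquad j=\Big\lfloor\frac{\bar\alpha^2}{200\,\varepsilon}\Big\rfloor,\qquad y_\pm=\frac12\pm\frac{\bar\alpha}{10j}.
$$
By Bernstein's inequality, the functional $P\mapsto P(y_+)-P(y_-)$ has norm at most $\bar\alpha/2$ on polynomials of degree at most $j$, equipped with the uniform norm. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\xi_+-\xi_-$ on $[0,1]$ of total variation at most $\bar\alpha/2$. The functional vanishes on constants, so $\xi_+$ and $\xi_-$ have a common mass $m\le\bar\alpha/4$.

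The distributions
$$
\mu_+=\frac{\delta_{y_+}+\xi_-}{1+m},\qquad\mu_-=\frac{\delta_{y_-}+\xi_+}{1+m}
$$
have the same moments up to order $j$. For every action $a$,
$$
\mathbb E_{\mu_\pm}\big[\ell(a,Y)-\ell(y_\pm,Y)\big]\ge\frac{\bar\alpha-m}{1+m}\,|a-y_\pm|\ge\frac{\bar\alpha}2\,|a-y_\pm|.
$$
Thus $y_\pm$ is Bayes for $\mu_\pm$, and we can take $\Gamma=\bar\alpha^2/(10j)$ in Lemma 4. With $w=1/2$, this gives $w\Gamma/8>\varepsilon$.

*Step 3: smoothing.* Let $p$ be uniform on $[0,1]$, and let $\phi_b$ be the density of $p^{*b}$. A log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). For $i\ge2$, the density $\phi_i$ is log-concave and absolutely continuous, so
$$
\|\phi_i'\|_1=2\|\phi_i\|_\infty\le2\sqrt{12/i}.
$$

Put $s=j+1$. Since $k\geq\varepsilon^{-2}$ and $\varepsilon_0$ is small, we have $(20e)^2\le s\le\sqrt k/400$. For $b\ge k/4$, let $i=\lfloor b/s\rfloor$, so that $i\ge k/(8s)\ge2$. Then $\phi_b^{(s)}=(\phi_i')^{*s}*p^{*(b-is)}$, and hence
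$$
\|\phi_b^{(s)}\|_1\le\big(20\sqrt{s/k}\big)^s.
$$

Expand $\phi_b(x-y)$ in powers of $y$ through order $j$. For $y\in[0,1]$, the integral remainder has $L_1(dx)$ norm at most $\|\phi_b^{(s)}\|_1/s!$. The polynomial part has the same integral under $\mu_+$ and $\mu_-$. Therefore, for $b\ge k/4$,
$$
\eta(b)\le\|\mu_+*\phi_b-\mu_-*\phi_b\|_1\le\frac{2\big(20\sqrt{s/k}\big)^s}{s!}\le2\Big(\frac{20e}{\sqrt{sk}}\Big)^s\le2k^{-s/2}.
$$

*Step 4: lower bound.* For $V\sim\operatorname{Bin}(k-1,1/2)$, Hoeffding's inequality gives
$$
\mathbb P(V<k/4)\le e^{-k/16}\le k^{-s/2}.
$$
The last inequality uses $s\le\sqrt k/400$ and $\log k\le\sqrt k$. Since $\eta\le2$ always, we obtain $kw\,\mathbb E\,\eta(V)\le\beta:=2k^{1-s/2}\le1$.

Apply Lemma 4 with $d=\lfloor\log_2M\rfloor$. It yields
$$
n_*(k,M,\varepsilon,\delta)>\frac{d+\log(1/\delta)}{32\beta}\ge\frac{k^{s/2-1}\log(M/\delta)}{128}\ge k^{c/\varepsilon}\log(M/\delta),
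$$
which completes the proof. ∎
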